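# Exceptional eigenvectors of minimax covariance estimators when the population eigenvalues are infinitely dispersed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the covariance matrix of a $p$-dimensional Wishart distribution with $n\ge p\ge2$ degrees of freedom under Stein's loss. Takemura and Sheena showed that sufficiently regular minimax estimators share one limiting behavior as the population eigenvalues become infinitely dispersed while the frame of eigenvectors stays fixed. We ask at which frames an arbitrary minimax estimator can escape this behavior and keep its risk bounded away from the minimax value. A set of frames admits such an estimator if and only if it is a countable union of sets that are uniformly porous at the scales on which the sample eigenvectors fluctuate. These sets have measure zero, but they can have full Hausdorff dimension. The frames at which a minimax estimator saves at least $\epsilon$ in the limit have codimension at least a constant times $\sqrt\epsilon$, and this order is attained for small $\epsilon$. We also find the exceptional frames of the James–Stein estimator and prove a conjecture of Takemura and Sheena on triangularly equivariant estimators.

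**Keywords and phrases**

covariance matrix, Hausdorff dimension, minimax estimator, porous set, Stein's loss, superefficiency, tail minimaxity.

## 1 Introduction

Suppose that $W$ has the Wishart distribution $W_p(n,\Sigma)$, where $n\ge p\ge2$. Write
$$W=GLG',\qquad \Sigma=\Gamma\Lambda\Gamma',$$
with $G,\Gamma$ orthogonal, $L=\mathrm{diag}(l_1\ge\dots\ge l_p)$ and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)$. An orthogonal matrix taken up to the signs of its columns is called a *frame*. The frames form a compact manifold of dimension $D=p(p-1)/2$. The population eigenvalues become *infinitely dispersed* when
$$\rho(\Lambda)=\max_i\lambda_{i+1}/\lambda_i\to0 .$$

Let $R(\hat\Sigma,\Sigma)$ be the risk under Stein's loss $\mathrm{tr}\,\hat\Sigma\Sigma^{-1}-\log|\hat\Sigma\Sigma^{-1}|-p$. Put $a_i=n+p+1-2i$ and $\Delta=\mathrm{diag}(1/a_1,\dots,1/a_p)$, and let $T$ be the lower triangular Cholesky factor of $W$. The estimator $\hat\Sigma^{JS}=T\Delta T'$ of James and Stein (1961) is minimax with constant risk $\bar R$. The orthogonally equivariant estimator
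$$\hat\Sigma^{SDS}=GL^{1/2}\Delta L^{1/2}G'$$
of Stein and of Dey and Srinivasan (1985) is also minimax.

Takemura and Sheena (2005), hereafter TS, studied the tail behavior of minimax estimators in the spirit of Berger (1976). They fixed $\Gamma$, let $\rho\to0$, and showed under five regularity assumptions that a minimax estimator must imitate $\hat\Sigma^{SDS}$. For $p=2$ they found one frame at which $\hat\Sigma^{JS}$ violates these assumptions. Sheena and Takemura (2007, 2008) refined the asymptotic risk calculations for orthogonally equivariant estimators, whose risk does not depend on the frame.

In this paper we ask how many exceptional frames a minimax estimator can have, and whether it can profit from them. No regularity or equivariance is assumed. We characterize the possible exceptional sets by a porosity condition, and we determine the order of the trade-off between their dimension and the risk saved on them.

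The question resembles that of superefficiency, which Le Cam (1953) confined to null sets. Here being null is necessary but far from sufficient. Porosity entered the study of boundary behavior with Dolženko (1967), although our notion is uniform over scales and, for $p\ge3$, anisotropic. Marchand and Strawderman (2012) gave conditions under which restricting the parameter space leaves the minimax value unchanged, and the necessity of porosity is a result of that kind.

Several of our tools have familiar origins. Bounding a risk saving by a Dirichlet integral goes back to Brown (1971). The link between such inequalities and dimension appears in Koskela and Zhong (2003). Our explicit example adapts the superharmonic shrinkage of Stein (1981) and George (1986).

Section 2 states the characterization and the dimension bounds. Section 3 applies them to tail minimaxity. The proofs are collected in Section 4, except that triangularly equivariant estimators are treated in Appendix A. The numbering of results in TS follows their technical report.

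## 2 Exceptional frames of a minimax estimator

We first recall the limit theorem of TS. Choose the signs of the columns of $G$ so that $\Gamma'G$ has nonnegative diagonal. Their Theorems 1 and 2 imply that, as $\rho\to0$, $\Gamma'G\to I$ in probability and
$$Z_\Lambda=\Lambda^{-1/2}\Gamma'GL^{1/2}\xrightarrow{d}Z. \tag{1}$$
Here $Z$ is lower triangular with independent entries, $z_{ii}^2\sim\chi^2_{n-i+1}$, $z_{ii}>0$, and $z_{ij}\sim N(0,1)$ for $i>j$. In particular, the $(i,j)$ entry of $\Gamma'G$ has size $(\lambda_i/\lambda_j)^{1/2}$ for $i>j$.

For a minimax estimator $\hat\Sigma$ and a nonsingular matrix $A$, let
$$w(A)=\bar R-R(\hat\Sigma,AA')\in[0,\bar R].$$
We compare positive definite matrices through the symmetric divergence (see Sra (2016))
$$s(A,B)=\log\Big|\frac{A+B}{2}\Big|-\frac12\log|AB|=\sum_i\log\cosh\big(\tfrac12\log\mu_i\big),$$
where the $\mu_i$ are the eigenvalues of $B^{-1}A$. There are two natural ways in which a frame can be exceptional, measured by
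$$\mathrm{gain}(\Gamma)=\liminf_{\rho(\Lambda)\to0}w(\Gamma\Lambda^{1/2}),\qquad \mathrm{dev}(\Gamma)=\liminf_{\rho(\Lambda)\to0}E_{\Gamma\Lambda\Gamma'}\big[s(\hat\Sigma,\hat\Sigma^{SDS})\big].$$
The first is positive when the risk stays away from $\bar R$. The second is positive when the estimator stays away from $\hat\Sigma^{SDS}$.

Next we define porosity. Let $\mathcal N\cong R^D$ be the group of lower triangular matrices with unit diagonal. For $N\in\mathcal N$, let $\Gamma(N)$ be the frame obtained from its columns by Gram–Schmidt orthogonalization. This map is a diffeomorphism onto the open dense set of frames whose leading principal minors are nonzero. Define the boxes
$$Q_\Lambda(r)=\{N\in\mathcal N:\ |n_{ij}|<r(\lambda_i/\lambda_j)^{1/2},\ i>j\},\qquad Q(r)=Q_I(r).$$
By (1), they have the shape of the sampling error of the eigenvectors.

**Definition 1** *A bounded set $K\subset\mathcal N$ is* porous *if there is $\eta>0$ such that, for every $N\in\mathcal N$ and every $\Lambda$ with $\rho(\Lambda)\le1$,*
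$$N_1Q_\Lambda(\eta)\cap K=\emptyset\quad\text{for some }N_1\in NQ_\Lambda(1). \tag{2}$$
*A set of frames is* porous *if it equals $\Gamma_0\Gamma(K)$ for an orthogonal $\Gamma_0$ and a porous $K$. It is* $\sigma$-porous *if it is a countable union of porous sets.*

For $p=2$ this is the usual uniform porosity of a subset of the line: every short interval contains a gap of proportional length. The range of $\Lambda$ in the definition is unimportant.

**Lemma 1** *Let $K$ be bounded and $\rho_0>0$. If (2) holds for all $N$ whenever $\rho(\Lambda)\le\rho_0$, then it holds, with a smaller $\eta$, for all $N$ and all positive diagonal $\Lambda$, ordered or not.*

Our main result is the following.

**Theorem 1** *For a set $\mathcal E$ of frames, the following are equivalent.*

*(a) $\mathcal E$ is $\sigma$-porous.*

*(b) Some minimax estimator has $\mathrm{gain}(\Gamma)>0$ for every $\Gamma\in\mathcal E$.*

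*(c) Some minimax estimator has $\mathrm{dev}(\Gamma)>0$ for every $\Gamma\in\mathcal E$.*

*Moreover, $\mathcal E$ is a finite union of porous sets if and only if there are a minimax estimator and an $\epsilon>0$ such that $R(\hat\Sigma,\Gamma\Lambda\Gamma')\le\bar R-\epsilon$ whenever $\Gamma\in\mathcal E$ and $\rho(\Lambda)\le\epsilon$.*

The next theorem shows how the dimension of the exceptional set limits the gain. We write $\dim_H\le\dim_P$ for the Hausdorff and packing dimensions (see Mattila (1995)).

**Theorem 2** *There are positive constants $c,C,\epsilon_0$, depending only on $n$ and $p$, with the following properties.*

*(i) For every minimax estimator and every $\epsilon>0$, each of the sets $\{\mathrm{gain}\ge\epsilon\}$ and $\{\mathrm{dev}\ge\epsilon\}$ is empty or has packing dimension at most $D-c\sqrt\epsilon$. In particular, $\mathrm{gain}=\mathrm{dev}=0$ at almost every frame.*

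*(ii) For $0<\epsilon\le\epsilon_0$, some minimax estimator satisfies $\dim_H\{\mathrm{gain}\ge\epsilon\}\ge D-C\sqrt\epsilon$.*

The estimator in (ii) is given explicitly in (14) below. We have not matched the constants $c$ and $C$. Since both quantities are lower limits, the theorems concern persistent exceptions, and do not describe savings made only along subsequences of $\Lambda$.

Finally we state the two lemmas on which the theorems rest.

**Lemma 2** *Let $\hat\Sigma$ be minimax and let $K\subset\mathcal N$ be bounded and nonempty. Suppose that, for some $\epsilon,\rho_0>0$, we have $w(N\Lambda^{1/2})\ge\epsilon$ whenever $N\in K$ and $\rho(\Lambda)\le\rho_0$. Then $K$ is porous, and its upper box dimension is at most $D-c\sqrt\epsilon$, where $c>0$ depends only on $n$ and $p$.*

**Lemma 3** *If $K$ is porous, there is a minimax estimator $\hat\Sigma\le2W$ for which $w(N\Lambda^{1/2})$ is bounded away from zero over all $N\in K$ and all positive diagonal $\Lambda$.*

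## 3 Application to tail minimaxity

Let $d_1\ge\dots\ge d_p$ be the eigenvalues of $\hat\Sigma$, and let $H$ be its matrix of eigenvectors, with signs chosen so that $\Gamma'H$ has nonnegative diagonal. Theorem 4 of TS identifies the limits of $d_i/l_i$ for a minimax estimator under the following two conditions at a frame $\Gamma$.

*Assumption 1 of TS.* Each $d_i/l_i$ has a limit $\bar c_i\in(0,\infty)$ as $G\to\Gamma$ and $\rho(L)\to0$.

*Assumption 5 of TS.* Let $\rho(\Lambda)\to0$ and $\Gamma'G\to I$, keeping $f_i=l_i/\lambda_i$ and $q_{ij}=(\Gamma'G)_{ij}(l_j/\lambda_i)^{1/2}$, $i>j$, fixed. Then, for almost every $(f,q)$, we have $(\Gamma'H)_{ij}/(\Gamma'G)_{ij}\to1$ for $i>j$.

Under Stein's loss the second condition can be dropped.

**Corollary 1** *If a minimax estimator satisfies Assumption 1 at a frame $\Gamma$, then $\bar c_i=1/a_i$ for all $i$.*

Without regularity, the exceptional sets can be large, and they include sets of statistical interest.

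**Corollary 2** *(i) Let $\mathcal E$ be the zero set of a polynomial in the entries of the projections $\gamma_j\gamma_j'$ onto the columns of $\Gamma$, and suppose that $\mathcal E$ is not the set of all frames. Then some minimax estimator has gain bounded away from zero on $\mathcal E$. An example is the set of frames with at least one zero entry.*

*(ii) Some minimax estimator has positive gain on a set of Hausdorff dimension $D$.*

*(iii) There is a set of Hausdorff dimension zero on which no minimax estimator has everywhere positive gain.*

TS conjectured that triangularly equivariant estimators satisfy Assumption 5 at almost every frame, and proved this for $p=2$. We prove it in every dimension.

**Theorem 3** *(i) Every estimator $T\,\mathrm{diag}(\delta_1,\dots,\delta_p)T'$ with positive constants $\delta_i$ satisfies Assumption 5 at each frame whose leading principal minors are nonzero.*

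*(ii) For $\hat\Sigma^{JS}$, we have $\mathrm{dev}(\Gamma)>0$ if and only if some leading principal minor of $\Gamma$ vanishes.*

## 4 Proofs

We begin with notation and two auxiliary lemmas. Matrix norms are Frobenius norms. Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $n$ and $p$.

Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal, and let $\mathcal A$ be its diagonal subgroup. Each $T\in\mathcal T$ is uniquely $Ne^\theta$, with $N\in\mathcal N$ and $e^\theta=\mathrm{diag}(e^{\theta_i})$. The measure $\nu(dT)=dN\,d\theta$ is right invariant. Lebesgue measure on $\mathcal N$, written $\mathrm{vol}$, is invariant on both sides. For lower triangular $X$ put
$$\partial_X\varphi(T)=\frac{d}{dt}\varphi(Te^{tX})\Big|_{t=0+}.$$
We write $\partial_{ij}$ when $X=e_ie_j'$, and $|\nabla\varphi|^2=\sum_{i\ge j}(\partial_{ij}\varphi)^2$.

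Let $V=-\mathrm{diag}(1,\dots,p)$. The automorphism $\tau_t(N)=e^{tV}Ne^{-tV}$ of $\mathcal N$ multiplies $n_{ij}$ by $e^{-t(i-j)}$. Thus
$$Q(re^{-(p-1)t})\subset\tau_tQ(r)\subset Q(re^{-t}),\qquad t\ge0. \tag{3}$$
For $K\subset\mathcal N$, define $K^*=K\mathcal A$ and the open set
$$\Omega_r=\{T\in\mathcal T:\ TQ(r)\cap K^*\ne\emptyset\}.$$
Since $K^*\mathcal A=K^*$,
$$Te^{tV}\in\Omega_r\iff T\,\tau_tQ(r)\cap K^*\neq\emptyset. \tag{4}$$
Condition (2) says that, for $T=N\Lambda^{1/2}$, some $q\in Q(1)$ satisfies $TqQ(\eta)\cap K^*=\emptyset$.

If $\Sigma=BB'$ with $B\in\mathcal T$, the Cholesky factor of $W$ is $T=BZ$, where $Z$ is distributed as in (1). Put $S=Z'Z$, so that $E[S]=\Delta^{-1}$. The loss of the estimate $TMT'$ is
$$\ell(M,Z)=\mathrm{tr}\,MS-\log|MS|-p,$$
and $E[\ell(\Delta,Z)]=\bar R$.

**Lemma 4** *Let $\hat\Sigma$ be minimax.*

*(i) $|w(AX)-w(A)|\le C\|X-I\|$ for all nonsingular $A$ and $X$.*

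*(ii) For every $B\in\mathcal T$ and every smooth compactly supported $\varphi$ on $\mathcal T$,*
$$\int w(BT)\varphi(T)^2\,\nu(dT)\le C\int|\nabla\varphi|^2\,d\nu .$$

**Proof of Lemma 4**

The estimator $A^{-1}\hat\Sigma(AWA')A'^{-1}$ is minimax, and its risk saving is $w(A\,\cdot)$. We may therefore take $A=B=I$.

(i) Let $\|\Sigma-I\|\le1/4$. The loss at $\Sigma$ and its gradient in $\Sigma$ are bounded by $C$ times one plus the loss at $2I$. The Wishart density at $\Sigma$ and its gradient are bounded by $C$ times the density at $2I$. The gradient of the risk is therefore at most $C(1+\bar R)$. This proves (i) for $X$ near $I$. For other $X$, use $0\le w\le\bar R$.

(ii) Write $\hat\Sigma=TM(T)T'$ and $\varphi_Z=\varphi(TZ^{-1})$. By right invariance,
$$\int w\varphi^2d\nu=\int F(T)\,\nu(dT),\qquad F(T)=E\big[\varphi_Z^2\{\ell(\Delta,Z)-\ell(M(T),Z)\}\big].$$
Put $h(Z)=1+\|S\|^2+\ell(\Delta,Z)$ and $J(T)=E[(\varphi_Z-\varphi_I)^2h(Z)]$. We claim that $F\le CJ$. Fix a small constant $c_0$.

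If $J\ge c_0\varphi_I^2$, then nonnegativity of the loss gives $F\le2J+2\bar R\varphi_I^2\le CJ$.

If $J<c_0\varphi_I^2$, the Cauchy–Schwarz inequality gives
$$E\big[|\varphi_Z^2-\varphi_I^2|(1+\|S\|)\big]\le C|\varphi_I|J^{1/2}.$$
Let $m=E[\varphi_Z^2]$ and $\bar S=E[\varphi_Z^2S]/m$. For small $c_0$ we obtain
$$\varphi_I^2/2\le m\le2\varphi_I^2,\qquad \|\bar S-\Delta^{-1}\|\le CJ^{1/2}/|\varphi_I|\le Cc_0^{1/2}.$$
The expression defining $F$ is largest at $M=\bar S^{-1}$. Hence
$$F\le m\{\mathrm{tr}\,\Delta\bar S-\log|\Delta\bar S|-p\}\le Cm\|\bar S-\Delta^{-1}\|^2\le CJ,$$
which proves the claim.

Now let $\omega(Z)=\|\varphi(\cdot\,Z)-\varphi\|_{L^2(\nu)}$. Right invariance gives
$$\omega(Z^{-1})=\omega(Z),\qquad \omega(Z_1Z_2)\le\omega(Z_1)+\omega(Z_2),\qquad \omega(e^X)\le\|X\|\,\|\nabla\varphi\|_{L^2(\nu)}.$$
Write $Z=Ne^\theta=e^{-tV}\tau_t(N)e^{tV}e^\theta$ with $t=\log\|N\|$. The entries of $\tau_t(N)$ are bounded by one, so its matrix logarithm is bounded. Therefore
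$$\omega(Z)\le C(1+\log\|N\|+\|\theta\|)\,\|\nabla\varphi\|_{L^2(\nu)}.$$
The factor in parentheses and $h(Z)$ have moments of all orders. Since $\int J\,d\nu=E[h(Z)\omega(Z)^2]$, (ii) follows. ∎

Lemma 4(i) lets us pass between frames and triangular coordinates. Write $N=\Gamma(N)U$ with $U$ upper triangular, and let $U_0$ be the diagonal part of $U$. Then $\Lambda^{-1/2}U\Lambda^{1/2}=U_0+O(\rho^{1/2})$, so that
$$w(N\Lambda^{1/2})=w\big(\Gamma(N)U_0\Lambda^{1/2}\big)+O(\rho^{1/2}),\qquad \rho(U_0^2\Lambda)\asymp\rho(\Lambda), \tag{5}$$
uniformly for $N$ in a bounded set.

The second auxiliary lemma is a triangular form of the Stein–Haff identity (Haff (1979)).

**Lemma 5** *(i) Let $Y(T)$ be a measurable lower triangular matrix function with $a_1\|Y\|\le1/2$, and let $\hat\Sigma_Y=T\{\Delta+(Y+Y')/2\}T'$. Then $0<\hat\Sigma_Y\le2W$ and*
$$R(\hat\Sigma_Y,\Sigma)-\bar R\le E[\mathrm{tr}\,(S-\Delta^{-1})Y]+a_1^2E\|Y\|^2 .$$

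*(ii) Let $X$ be a fixed lower triangular matrix. Suppose that $\psi$ is bounded and measurable, that $t\mapsto\psi(Te^{tX})$ is Lipschitz uniformly in $T$, and that $\partial_X\psi$ exists everywhere. Then*
$$E[\psi(T)\,\mathrm{tr}\,(S-\Delta^{-1})X]=E[\partial_X\psi(T)].$$

**Proof of Lemma 5**

Let $x_i$ be the eigenvalues of $\Delta^{-1/2}(Y+Y')\Delta^{-1/2}/2$. Then $\sum x_i^2\le a_1^2\|Y\|^2\le1/4$, which gives the bounds on $\hat\Sigma_Y$. The loss of $\hat\Sigma_Y$ minus that of $\hat\Sigma^{JS}$ is
$$\mathrm{tr}\,(S-\Delta^{-1})Y+\sum_i\{x_i-\log(1+x_i)\}.$$
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, (i) follows.

The density $f$ of $T$ with respect to $\nu$ is proportional to $\prod_it_{ii}^{a_i}\exp(-\|B^{-1}T\|^2/2)$. Thus $\partial_X\log f=\mathrm{tr}\,(\Delta^{-1}-S)X$. To obtain (ii), differentiate the identity
$$\int\psi(Te^{tX})f(T)\,\nu(dT)=\int\psi(T)f(Te^{-tX})\,\nu(dT)$$
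at $t=0+$, using dominated convergence. ∎

**Proof of Lemma 1**

Let $M\ge1$ bound the entries of the matrices in $K$. Suppose first that $h=(\lambda_{i+1}/\lambda_i)^{1/2}\ge4M$ for some $i$. The entry $n_{i+1,i}$ is additive under multiplication in $\mathcal N$. Hence $NQ_\Lambda(1)$ contains an $N_1$ for which this entry has modulus at least $h/2$. On $N_1Q_\Lambda(1/4)$ its modulus exceeds $M$, so this box misses $K$.

Otherwise $\rho(\Lambda)\le16M^2$. Fix $t\ge0$ with $16M^2e^{-2t}\le\rho_0$, and apply (2) to $\Lambda e^{2tV}$. By (3), condition (2) then holds for $\Lambda$ with $\eta e^{-(p-1)t}$ in place of $\eta$. ∎

**Proof of Lemma 2**

Let $\Theta=\{\theta:|\theta_i+i|\le1/8\text{ for all }i\}$. Choose a smooth compactly supported $\alpha$ on $\mathcal N$ that equals one on $Q(1)$. Choose a smooth $\beta$ that equals one on $\Theta$ and vanishes unless all $|\theta_i+i|<1/4$. For $t\ge1$ put $\varphi(Ne^\theta)=\alpha(N)\beta(\theta/t)$.

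The derivatives $\partial_{ii}\varphi$ are $O(1/t)$. For $i>j$, the derivative $\partial_{ij}\varphi$ is $O(e^{\theta_i-\theta_j})$, which is $O(e^{-t/2})$ on the support of $\varphi$. That support has measure $O(t^p)$. Lemma 4(ii) therefore gives
$$\int_{Q(1)}\int_{t\Theta}w(Bqe^\theta)\,d\theta\,dq\le Ct^{p-2}\qquad\text{for every }B\in\mathcal T. \tag{6}$$

Take $t=C_0\epsilon^{-1/2}$, where $C_0$ is a large constant depending only on $n$ and $p$. Since $\epsilon\le\bar R$, the number $t$ is then large as well. Let $B=N\Lambda^{1/2}$ with $\rho(\Lambda)\le\rho_0$, and suppose that $Bqe^{2tV}\in\Omega_1$. By (4), $Bqq_1\in K^*$ for some $q_1\in\tau_{2t}Q(1)$.

For $\theta\in t\Theta$ we have $\rho(\Lambda e^{2\theta})\le\rho_0$, so the hypothesis gives $w(Bqq_1e^\theta)\ge\epsilon$. The off-diagonal entries of $e^{-\theta}q_1e^\theta$ are at most $e^{-3t/4}$ in modulus. By Lemma 4(i),
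$$w(Bqe^\theta)\ge\epsilon-Ce^{-3t/4}\ge\epsilon/2 .$$
Combining this with (6), and taking $C_0$ large enough, we obtain
$$\mathrm{vol}\{q\in Q(1):Bqe^{2tV}\in\Omega_1\}\le\frac{C}{\epsilon t^2}\le e^{-1}\,\mathrm{vol}\,Q(1). \tag{7}$$
In particular, some $q\in Q(1)$ lies outside this set. By (3) and (4), $BqQ(e^{-2(p-1)t})$ then misses $K^*$. Lemma 1 shows that $K$ is porous.

For the dimension bound, consider the decreasing family of bounded open sets
$$K_v=\{N:\ N\tau_vQ(1)\cap K\ne\emptyset\}.$$
For large $v$, (7) applies to $B=Ne^{vV}$ and gives
$$\mathrm{vol}\{q\in Q(1):N\tau_v(q)\in K_{v+2t}\}\le e^{-1}\,\mathrm{vol}\,Q(1).$$
We may assume that $\tau_t(Q(1)Q(1))\subset Q(1)$. The set on the left is then empty unless $N\in K_{v-t}$. Integrating over $N$ yields
$$\mathrm{vol}\,K_{v+2t}\le e^{-1}\,\mathrm{vol}\,K_{v-t},$$
and hence $\mathrm{vol}\,K_v=O(e^{-v/(3t)})$.

Because $K$ is bounded, (3) shows that $K_v$ contains the Euclidean neighborhood of $K$ of radius $c_Ke^{-(p-1)v}$, for some $c_K>0$. The upper box dimension of $K$ is therefore at most
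$$D-\frac1{3(p-1)t}=D-c\sqrt\epsilon .$$
∎

**Proof of Lemma 3**

Constants in this proof may depend on $K$. We perturb $\hat\Sigma^{JS}$ on a neighborhood $\Omega$ of $K^*$, using the fact that the flow $T\mapsto Te^{tV}$ can leave $\Omega$ but cannot enter it. Porosity ensures that every point of $\Omega$ is close to an exit.

Let $\eta$ be given by Lemma 1, and put $\mathcal A_1=\{e^\theta:|\theta_i|\le1\text{ for all }i\}$. Choose $\eta_1\le1$, then $r$, then $t_0>0$, so that for all $a\in\mathcal A_1$ and $q,q_1\in Q(1)$,
$$Q(\eta_1)Q(\eta_1)\subset Q(\eta),\qquad a^{-1}(qq_1)^{-1}a\in Q(r),\qquad a\,\tau_{t_0}Q(r)\,a^{-1}\subset Q(\eta_1). \tag{8}$$
Let $\Omega=\Omega_r$, and define the exit layer
$$\mathcal H=\{T\in\Omega:\ Te^{t_0V}\notin\Omega\}.$$

We first show that there are a compact $\mathcal C\subset\mathcal T$ and a $c>0$ such that
$$\nu\{z\in\mathcal C:Tz\in\mathcal H\}\ge c\qquad\text{for all }T\in\Omega. \tag{9}$$
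Given $T\in\Omega$, take $q_0\in Q(r)$ with $T_0=Tq_0\in K^*$. Take $q\in Q(1)$ such that $T_0qQ(\eta)$ misses $K^*$. For $q_1\in Q(\eta_1)$ and $a\in\mathcal A_1$, put $T_1=T_0qq_1a$.

By (8), $T_1Q(r)$ contains $T_0a\in K^*$, so $T_1\in\Omega$. Also by (8), $T_1\tau_{t_0}Q(r)\subset T_0qQ(\eta)a$, which misses $K^*$. Thus $T_1\in\mathcal H$ by (4). As $q_1$ and $a$ vary, the points $z=q_0qq_1a$ stay in a fixed compact set and fill a set of measure $2^p\,\mathrm{vol}\,Q(\eta_1)$. This proves (9).

Next let $k(b)=(\|b\|+\|b^{-1}\|)^{-m}$ on $\mathcal T$. The measure of $\{\|b\|+\|b^{-1}\|\le x\}$ grows polynomially in $x$. We can therefore fix $m$ so that
$$\int(1+\|bVb^{-1}\|^2)\,k(b)\,\nu(db)<\infty .$$
Moreover, $k(bz^{-1})\le Ck(b)$ for $z\in\mathcal C$. Define
$$u(T)=\int1_\Omega(Tb)k(b)\,\nu(db),\qquad h(T)=\int1_{\mathcal H}(Tb)k(b)\,\nu(db).$$
By (9), $c\,1_\Omega(Tb)\le\int_{\mathcal C}1_{\mathcal H}(Tbz)\,\nu(dz)$. Multiply by $k(b)$, integrate over $b$, and substitute $bz^{-1}$ for $b$. Right invariance gives
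$$u\le Ch. \tag{10}$$

Now put $\psi(T)=\int_0^{t_0}1_\Omega(Te^{tV})\,dt$. By (3) and (4), the set $\{t:Te^{tV}\in\Omega\}$ has the form $(-\infty,t^*)$, with $t^*$ possibly infinite. Consequently $\psi$ is Lipschitz along the flow, and
$$0\le\psi\le t_01_\Omega,\qquad \partial_V\psi=-1_{\mathcal H}.$$
Define the lower triangular matrix function
$$Y_0(T)=\int\psi(Tb)\,bVb^{-1}\,k(b)\,\nu(db).$$
The Cauchy–Schwarz inequality gives $\|Y_0\|^2\le Cu$, and $u$ is bounded.

Apply Lemma 5(ii) to the function $T\mapsto\psi(Tb)$ with $X=bVb^{-1}$. Its derivative in that direction is $-1_{\mathcal H}(Tb)$. Integrating over $b$, we obtain
$$E[\mathrm{tr}\,(S-\Delta^{-1})Y_0]=-E[h(T)].$$
By Lemma 5(i) and (10), for sufficiently small $\kappa>0$,
$$\bar R-R(\hat\Sigma_{\kappa Y_0},\Sigma)\ge\kappa E[h]-C\kappa^2E[u]\ge c\kappa E[u(T)]\qquad\text{for every }\Sigma. \tag{11}$$
Hence $\hat\Sigma_{\kappa Y_0}$ is minimax.

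Finally, let $\Sigma=BB'$ with $B\in K^*$. The set $\mathcal O=\mathcal AQ(r)^{-1}$ is open and nonempty, and $B\mathcal O\subset\Omega$. Therefore
$$E[u(BZ)]\ge E\int1_{\mathcal O}(Zb)k(b)\,\nu(db)>0 .$$
This lower bound does not depend on $B$. ∎

**Proof of Theorem 1**

*(a) implies (b).* Let $\mathcal E=\bigcup_m\mathcal E_m$ with each $\mathcal E_m$ porous. Lemma 3, (5) and a rotation give minimax estimators $\hat\Sigma_m\le2W$ whose saving is uniformly positive for $\Gamma\in\mathcal E_m$ and small $\rho$. The loss is convex in the estimate, so $\sum_{m\ge1}2^{-m}\hat\Sigma_m$ has saving at least $\sum_m2^{-m}w_m$. It is therefore minimax and satisfies (b). For a finite union, a finite average gives the uniform statement.

*(b) implies (a).* The set $\{\mathrm{gain}>0\}$ is the union over $m$ of the sets
$$\{\Gamma:\ w(\Gamma\Lambda^{1/2})\ge1/m\text{ whenever }\rho(\Lambda)\le1/m\}.$$
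Finitely many charts $\Gamma_0\Gamma(Q(1))$ cover all frames. By (5) and Lemma 2, applied to the rotated estimator, each of these sets meets each chart in a porous set. Subsets of porous sets are porous. This proves (a), and also the remaining half of the uniform statement.

*(c) implies (b).* The loss of $(\hat\Sigma+\hat\Sigma^{SDS})/2$ equals the average of the two losses minus $s(\hat\Sigma,\hat\Sigma^{SDS})$. This estimator is therefore minimax, and
$$\mathrm{gain}_{(\hat\Sigma+\hat\Sigma^{SDS})/2}(\Gamma)\ge\mathrm{dev}_{\hat\Sigma}(\Gamma). \tag{12}$$

*(b) implies (c).* Write $\hat\Sigma=GL^{1/2}ML^{1/2}G'$. Its loss is $\ell(M,Z_\Lambda)$, and $s(\hat\Sigma,\hat\Sigma^{SDS})=s(M,\Delta)$. If $\mathrm{dev}(\Gamma)=0$, then $M\to\Delta$ in probability along some sequence of $\Lambda$ with $\rho\to0$. By (1) and Fatou's lemma, the lower limit of the risk along this sequence is at least $E[\ell(\Delta,Z)]=\bar R$. Hence $\mathrm{gain}(\Gamma)=0$. ∎

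**Proof of Theorem 2**

(i) By (5), the set $\{\mathrm{gain}\ge\epsilon\}$ is covered by countably many sets $\Gamma_0\Gamma(K)$ to which Lemma 2 applies with $\epsilon/2$. Packing dimension is countably stable, invariant under diffeomorphisms, and at most the upper box dimension. This gives the bound for the gain. The bound for dev follows from (12).

(ii) Fix $\alpha\in[1/2,1)$. Let $C_\alpha\subset[0,1]$ be the Cantor set formed by repeatedly keeping the two end intervals of relative length $2^{-1/\alpha}$, and let $\mu$ be its natural probability measure. An interval of generation $j$ has length $2^{-j/\alpha}$ and mass $2^{-j}$. It follows that
$$\mu[x-y,x+y]\le6y^\alpha\quad(x\in R,\ y>0),\qquad \mu[\xi-y,\xi+y]\ge y^\alpha/2\quad(\xi\in C_\alpha,\ 0<y\le1). \tag{13}$$

Put $x=t_{21}/t_{11}$ and $y=t_{22}/t_{11}$, and define
$$\Phi=\int\frac{\mu(d\xi)}{\sqrt{(x-\xi)^2+y^2}},\qquad Y=\frac{(\partial_{21}\log\Phi)\,e_2e_1'+(\partial_{22}\log\Phi)\,e_2e_2'}{2a_1^2}. \tag{14}$$
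Our estimator is $\hat\Sigma_Y$.

On functions of $(x,y)$ we have $\partial_{21}=y\,\partial/\partial x$ and $\partial_{22}=y\,\partial/\partial y$. Since $\Phi$ is a Newtonian potential in $R^3$ written in cylindrical coordinates, $(\partial_{21}^2+\partial_{22}^2)\Phi=0$. Differentiation under the integral shows that
$$\chi^2:=(\partial_{21}\log\Phi)^2+(\partial_{22}\log\Phi)^2\le1,$$
and that $\partial_{21}^2\log\Phi$ and $\partial_{22}^2\log\Phi$ are bounded. The sum of these two second derivatives is $-\chi^2$. Lemma 5 now gives
$$\bar R-R(\hat\Sigma_Y,\Sigma)\ge\frac{E[\chi^2]}{4a_1^2},$$
so $\hat\Sigma_Y$ is minimax.

Suppose that $|x-\xi|\le y\le1$ for some $\xi\in C_\alpha$. By (13),
$$\Phi\le\int_y^\infty6v^{\alpha-2}dv=\frac{6y^{\alpha-1}}{1-\alpha},\qquad -\partial_{22}\Phi=\int\frac{y^2\,\mu(d\zeta)}{\{(x-\zeta)^2+y^2\}^{3/2}}\ge\frac{y^{\alpha-1}}{2\cdot5^{3/2}} .$$
Thus $\chi^2\ge c(1-\alpha)^2$ at such points.

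Now let $B=N\Lambda^{1/2}$ with $n_{21}=\xi\in C_\alpha$. For $T=BZ$,
$$x-\xi=(\lambda_2/\lambda_1)^{1/2}z_{21}/z_{11},\qquad y=(\lambda_2/\lambda_1)^{1/2}z_{22}/z_{11}.$$
As $\rho\to0$, the probability that $|x-\xi|\le y\le1$ tends to $P(|z_{21}|\le z_{22})>0$. By (5),
$$\mathrm{gain}(\Gamma(N))\ge c_1(1-\alpha)^2\qquad\text{whenever }n_{21}\in C_\alpha,$$
where $c_1>0$ depends only on $n$ and $p$. These frames form a set of Hausdorff dimension $D-1+\alpha$. For $\epsilon\le c_1/4$, take $\alpha=1-\sqrt{\epsilon/c_1}$. ∎

**Proof of Corollary 1**

When $\rho(L)$ is small, the ordered eigenvalues of $\hat\Sigma^{SDS}$ are $l_i/a_i$. If $s(A,B)$ is small, then $e^{-\eta}B\le A\le e^\eta B$ with $\eta$ small, so corresponding ordered eigenvalues have ratios close to one.

Suppose that $\bar c_i\ne1/a_i$ for some $i$. Then $s(\hat\Sigma,\hat\Sigma^{SDS})$ is bounded away from zero whenever $G$ lies in some open neighborhood $\mathcal O$ of $\Gamma$ and $\rho(L)$ is small. For each population frame in $\mathcal O$, the limit theorem of TS shows that this event has probability tending to one. Hence $\mathrm{dev}>0$ on $\mathcal O$, which contradicts Theorem 2(i). ∎

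**Proof of Corollary 2**

(i) In a chart $\Gamma_0\Gamma(N)$, the projections $\gamma_j\gamma_j'$ are rational functions of $N$ with nonvanishing denominators. The chart is dense, so in it $\mathcal E$ is the zero set of a nonzero polynomial $P$.

For any $N$ and $\Lambda$, the function $q\mapsto P(N\Lambda^{1/2}q\Lambda^{-1/2})$ is a nonzero polynomial of degree at most $\deg P$. Let $q_0$ maximize its modulus on the closure of $Q(1/2)$. All norms on polynomials of bounded degree are equivalent. The polynomial therefore has no zero on $q_0Q(\eta)$, where $\eta>0$ depends only on $p$ and $\deg P$. Thus $\mathcal E$ is a finite union of porous sets, and Theorem 1 applies.

(ii) Take a convex combination, with positive weights, of the estimators (14) along a sequence $\alpha\to1$.

(iii) Porous sets are nowhere dense, so $\sigma$-porous sets are meager. Let $\Gamma_1,\Gamma_2,\dots$ be dense among the frames, and let $B_{jm}$ be the open ball of radius $2^{-j-m}$ about $\Gamma_j$. The set $\bigcap_m\bigcup_jB_{jm}$ has Hausdorff dimension zero. It is a dense $G_\delta$, so by Baire's theorem it is not $\sigma$-porous. Theorem 1 completes the proof. ∎

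## A The case of triangularly equivariant estimators in general dimension

Here we prove Theorem 3. Factor a nonsingular matrix as $X=T(X)O(X)$, with $T(X)\in\mathcal T$ and $O(X)$ orthogonal. The map $O(\cdot)$ is continuous, and $O(BX)=O(X)$ for $B\in\mathcal T$.

Let $O=O(GL^{1/2})$ and $\Delta_\delta=\mathrm{diag}(\delta_1,\dots,\delta_p)$. The Cholesky factor of $W$ is $GL^{1/2}O'$, so
$$T\Delta_\delta T'=GL^{1/2}ML^{1/2}G',\qquad M=O'\Delta_\delta O. \tag{15}$$

Gaussian elimination gives the Bruhat decomposition $\Gamma=NPU$, with $N\in\mathcal N$, $P$ a permutation matrix and $U$ upper triangular. Here $P=I$ exactly when all leading principal minors of $\Gamma$ are nonzero. Let $U_0$ be the diagonal part of $U$. Then
$$GL^{1/2}=\Gamma\Lambda^{1/2}Z_\Lambda=N(P\Lambda^{1/2}P')\cdot P(\Lambda^{-1/2}U\Lambda^{1/2})Z_\Lambda .$$
The first factor lies in $\mathcal T$, and $\Lambda^{-1/2}U\Lambda^{1/2}\to U_0$ as $\rho\to0$. Consequently,
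$$Z_\Lambda\to Z\quad\text{implies}\quad O\to O(PU_0Z), \tag{16}$$
both for deterministic limits and for limits in distribution.

**Proof of Theorem 3(i)**

In the limit described in Assumption 5, $Z_\Lambda$ tends to the lower triangular matrix $Z$ with diagonal entries $f_i^{1/2}$ and lower entries $q_{ij}$. Since $P=I$, the limit in (16) is a diagonal matrix of signs. Hence $M\to\Delta_\delta$, and (15) gives $d_i/l_i\to\delta_i$.

The matrix $X=L^{-1/2}G'H\,\mathrm{diag}(d_j^{1/2})$ satisfies $XX'=M$, so it is bounded. For $i<j$ we have $|x_{ij}|\le(d_j/l_i)^{1/2}\to0$. Every limit point of $X$ is thus lower triangular with $XX'=\Delta_\delta$, and must be diagonal. The sign convention for $H$, together with $\Gamma'G\to I$, gives $X\to\Delta_\delta^{1/2}$.

It follows that $L^{-1/2}G'HL^{1/2}\to I$, and therefore
$$\Lambda^{-1/2}\Gamma'HL^{1/2}=Z_\Lambda\,(L^{-1/2}G'HL^{1/2})\to Z .$$
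For $i>j$ and $q_{ij}\ne0$, the $(i,j)$ entry of this relation says that $(\Gamma'H)_{ij}/(\Gamma'G)_{ij}\to1$. ∎

**Proof of Theorem 3(ii)**

By (15), $s(\hat\Sigma^{JS},\hat\Sigma^{SDS})=s(O'\Delta O,\Delta)$, which is a bounded continuous function of $O$. Hence (1) and (16) give
$$\mathrm{dev}(\Gamma)=E[s(O_*'\Delta O_*,\Delta)],\qquad O_*=O(PU_0Z).$$
The $a_i$ are distinct, so the integrand vanishes exactly when $O_*$ is diagonal. This happens exactly when $PU_0Z$ is lower triangular, that is, when $P=I$. ∎
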